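# STABILITY THRESHOLDS AND WORST-CASE RATE OF THE DECENTRALIZED ADMM ON ARBITRARILY REWIRED REGULAR NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The decentralized alternating direction method of multipliers (ADMM) can be written with one multiplier per agent and none per link. In this form it is still defined when the links change, and we ask whether it still converges. The local objectives are $m$-strongly convex with $M$-Lipschitz gradients. At each iteration the network is an arbitrary $d$-regular graph whose nontrivial normalized adjacency eigenvalues lie in $[-\sigma,\sigma]$. All results are worst-case, including over the network size and degree. A penalty $c$ guarantees linear convergence for every $\sigma<1$ if and only if $cd\le(1+\sqrt{17})m/8$. Large penalties have a transition at $\sigma=(\sqrt5-2)^{1/2}$: all sufficiently large ones converge below this value and can diverge above it. For small $\sigma$, divergence occurs in a window $m/\sigma^2\lesssim cd\lesssim\sigma^2M$, whose endpoints are sharp up to constant factors. With $\kappa=M/m$, the best constant penalty needs $\Theta\big((\sqrt\kappa+\sigma^2\kappa)/(1-\sigma)\big)$ iterations per digit of accuracy.

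***Index Terms***— Consensus optimization, ADMM, time-varying networks, linear convergence, parametric resonance

## 1. INTRODUCTION

Mobile and peer-to-peer networks change their links while a computation is running. We consider $L$ agents in such a network, which solve

$$\min_{\tilde x\in\mathbb R^N}\ \sum_{i=1}^L f_i(\tilde x)\tag{1}$$

by exchanging vectors with their current neighbors. Only agent $i$ knows $f_i$.

For a fixed network, Shi, Ling, Yuan, Wu and Yin [1] proved that the ADMM solves (1) at a linear rate, and suggested using that rate to adjust the topology. They also eliminated every link variable from the method [1, eq. (7)]. Neither the state nor the fixed point of the resulting recursion refers to the graph, so the topology can be adjusted during a run. Their proof does not cover this, because the norm that it contracts depends on the graph. This paper asks which penalties survive rewiring, and how fast the best of them is.

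### 1.1. Our Contributions

Let $m,M,\kappa,d,\sigma$ be as in the abstract. Put $\gamma=cd$ and $\sigma_c=(\sqrt5-2)^{1/2}\approx0.486$. We obtain four worst-case results for sequences of regular graphs.

1. For $\sigma\ge0.89$, the exact threshold between linear convergence and divergence is $\gamma=\Gamma(\sigma)m$, for an explicit algebraic function $\Gamma$. It does not depend on $M$, and $\Gamma(\sigma)\downarrow(1+\sqrt{17})/8$ as $\sigma\uparrow1$.
2. All sufficiently large $\gamma$ converge if $\sigma<\sigma_c$. All sufficiently large $\gamma$ can diverge if $\sigma>\sigma_c$.
3. For every $\sigma>0$, however small, alternating between two graphs can cause divergence throughout $C_0m/\sigma^2\le\gamma\le\sigma^2M/C_0$, where $C_0$ is an absolute constant. For $\sigma\le1/8$, both endpoints are sharp up to constants. Thus increasing the penalty can first destroy convergence and then restore it.
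4. The best constant penalty needs $\Theta((\sqrt\kappa+\sigma^2\kappa)/(1-\sigma))$ iterations per digit. This is of order $\sqrt\kappa/(1-\sigma)$ exactly when $\sigma=O(\kappa^{-1/4})$.

The first three follow from Theorems 1 and 2, and the fourth is Theorem 3.

### 1.2. Related Work

The fixed-graph analysis of [1] has been refined in [2, 3, 4]. The asynchronous ADMM of [5] keeps link multipliers on a fixed graph and activates them at random. The ADMM-like method of [6] handles changing graphs through inner averaging rounds. DIGing [7], PANDA [8] and ADOM [9] were designed for changing graphs and converge linearly. In our setting ADOM needs $O(\sqrt\kappa/(1-\sigma))$ iterations per digit; see [10] for lower bounds. We propose no faster method. Theorem 3 determines when the unmodified ADMM matches this order.

The closest work is by Sundararajan, Van Scoy and Lessard [11], who use the same spectral constraint on the graphs. They certify rates for a broad class of algorithms by a semidefinite program, and give numerical evidence of tightness, including a graph sequence that destabilizes NIDS. Their method SVL is an inexact form of the centralized consensus ADMM, with certified rate no better than $(\kappa-1)/(\kappa+1)$. Dvinskikh et al. [12] show that a periodic change of the gossip matrix can destabilize a momentum recursion for consensus. To our knowledge, neither sharp stability thresholds nor matching rate bounds were known for the recursion of [1] under arbitrary rewiring.

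We use Zames–Falb multipliers [13] and integral quadratic constraints [14], which were brought to optimization in [15]. As in [11], we treat the consensus and disagreement components separately. The use of a conjugate function as a graph-independent potential follows dual methods such as [9, 16].

## 2. DECENTRALIZED CONSENSUS OPTIMIZATION UNDER REWIRING

Let $J$ be the averaging matrix, with all entries $1/L$. Matrices act blockwise on $\mathbb R^{LN}$, and $|\cdot|$ is the Euclidean norm. Write $x_\parallel=Jx$ and $x_\perp=x-Jx$. Fix $0<\sigma<1$ and $0<m\le M$.

**Assumption 1.** At iteration $k$ the network is a simple undirected $d$-regular graph. Its adjacency matrix divided by $d$, denoted $P^k$, satisfies $\|P^k-J\|\le\sigma$.

**Assumption 2.** Each $f_i$ is $m$-strongly convex and has an $M$-Lipschitz gradient.

Let $f(x)=\sum_if_i(x_i)$. The Laplacian and the signless Laplacian are $L_-^k=d(I-P^k)$ and $L_+^k=d(I+P^k)$. The agents exchange $x^k$ once over the current graph and compute

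$$\begin{aligned}&\alpha^k=\alpha^{k-1}+cL_-^kx^k,\\&\nabla f(x^{k+1})+\alpha^k+2cd\,x^{k+1}-cL_+^kx^k=0.\end{aligned}\tag{2}$$

Initially $x^0$ is arbitrary and $J\alpha^{-1}=0$. On a fixed graph this is [1, eq. (7)].

Let $x^\star$ consist of $L$ copies of the solution of (1), and define

$$F(x)=\frac{f(x^\star+x)-f(x^\star)-\langle\nabla f(x^\star),x\rangle}{2\gamma},\qquad h=\frac m{2\gamma},\qquad H=\frac M{2\gamma}.$$

Then $F$ is $h$-strongly convex, $\nabla F$ is $H$-Lipschitz, and

$$\langle\nabla F(x),x\rangle\ge\max\{h|x|^2,\ |\nabla F(x)|^2/H\}.\tag{3}$$

From now on $x^k$ denotes the error $x^k-x^\star$. Put $b^k=(\alpha^{k-1}+\nabla f(x^\star))/(2\gamma)$, $G^k=\nabla F(x^k)$ and $u^k=P^kx^k$. The recursion becomes

$$x^{k+1}+G^{k+1}=u^k-b^k,\qquad b^{k+1}=b^k+\tfrac12(x^k-u^k),\tag{4}$$

where

$$b^k_\parallel=0,\qquad u^k_\parallel=x^k_\parallel,\qquad|u^k_\perp|\le\sigma|x^k_\perp|.\tag{5}$$

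Let $e^k=(x^k,b^k)$. The *worst-case rate* $\rho(\gamma)$ is the infimum of the $\rho>0$ for which a bound $|e^k|\le B\rho^k|e^0|$ holds with one constant $B$ for all $L,d,N$ and all instances satisfying Assumptions 1 and 2. We call $\gamma$ *stable* if $\rho(\gamma)<1$. We call it *unstable* if $\limsup_k|x^k|^{1/k}>1$ for some instance.

**Remark 1.** The convergence proofs use the graphs only through (5). They therefore allow any doubly stochastic $P^k$ with $\|P^k-J\|\le\sigma$. This includes irregular graphs padded with self-loops, and matrices that are not symmetric.

The thresholds come from the functions

$$\lambda_q(z)=\frac{qz(z-1)+\frac12}{z-\frac12},\qquad\mu(z)=\frac{z(z-1)}{z-\frac12}.$$

For $|z|=1$ we write $t=\operatorname{Re}z$ and $s=|z-\frac12|^2=\frac54-t\in[\frac14,\frac94]$. Note that $|\mu|^2=(2-2t)/s\le16/9$. Let $q_*=(3+\sqrt{17})/4$, and for $1\le q\le q_*$ set

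$$s_q=\sqrt{\frac{(2-q)(1+4q)}{16q}},\qquad S(q)=2q^2-4q+\sqrt{q(2-q)(1+4q)}.$$

**Lemma 1.** *For $1\le q\le q_*$ and $|z|=1$,*

$$|\lambda_q(z)|^2=S(q)+2q(s-s_q)^2/s.\tag{6}$$

*The minimum over $|z|=1$ equals $S(q)$. It increases strictly from $S(1)=\sigma_c^2$ to $S(q_*)=1$.*

**Proof.** Expanding gives

$$s|\lambda_q|^2=2q^2(1-t)+q(2t^2-t-1)+\tfrac14=2qs^2+(2q^2-4q)s+2qs_q^2,$$

which is (6). As $q$ increases, $s_q$ decreases from $\sqrt5/4$ to $1/4$. So the minimum is attained at $s=s_q$, and there $t<1$ unless $q=q_*$. Monotonicity follows from $\partial_q(s|\lambda_q|^2)=(1-t)(4q-2t-1)$, which is positive for $t<1$. ∎

For $\sigma_c<\sigma<1$, define $q_\sigma\in(1,q_*)$ and $\Gamma(\sigma)$ by

$$S(q_\sigma)=\sigma^2,\qquad\Gamma(\sigma)=\frac1{2(q_\sigma-1)}.$$

The function $\Gamma$ decreases strictly from $+\infty$ to $(1+\sqrt{17})/8$. Since $S(3/2)=(\sqrt{21}-3)/2<0.89^2$, we have $q_\sigma>3/2$ for $\sigma\ge0.89$.

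## 3. CONVERGENCE ANALYSIS

**Theorem 1.** *Under Assumptions 1 and 2, $\gamma$ is stable in each of the following cases:*

*(a) $\sigma\le1/8$ and $\gamma\ge8\sigma^2M$;*

*(b) $\sigma<\sigma_c$ and $\gamma>2M/(3(\sigma_c-\sigma))$;*

*(c) $\gamma\le4m/(9\sigma^2)$;*

*(d) $\sigma\ge0.89$ and $\gamma<\Gamma(\sigma)m$.*

The proof uses two lemmas. The first gives (a), with a rate.

**Lemma 2.** *Suppose (4) and (5) hold with $0\le\sigma\le1/8$ and $H\sigma^2\le1/16$. Then $V=|x_\parallel|^2+\frac12|x_\perp|^2+2|b+\frac12x_\perp|^2$ satisfies*

$$V^{k+1}\le\big(1-C^{-1}\min\{h,1/H\}\big)V^k$$

*with an absolute constant $C$.*

**Proof.** Primes denote iteration $k+1$. Put $p=x_\perp$ and $w=u_\perp$. By (4) and (5),

$$x_\parallel=x'_\parallel+G'_\parallel,\qquad b=w-p'-G'_\perp,\qquad b'=b+\tfrac12(p-w).\tag{7}$$

Substituting these into $V$ and $V'$ gives

$$\begin{aligned}V'-V={}&-2\langle G',x'\rangle-|G'_\parallel|^2-|p'-\tfrac12(p+3w)|^2\\&-\tfrac14|p|^2+\tfrac12\langle p,w\rangle+\tfrac34|w|^2+2\langle w,G'\rangle.\end{aligned}$$

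By (3), $2\langle G',x'\rangle\ge h|x'|^2+|G'|^2/H$. Also $2\langle w,G'\rangle\le|G'|^2/(2H)+2H\sigma^2|p|^2$. Since $\frac14-\frac\sigma2-\frac34\sigma^2-2H\sigma^2\ge\frac{13}{256}$, we obtain

$$V'\le V-h|x'|^2-\frac{|G'|^2}{2H}-\frac{|p|^2}{20}.$$

By (7), $V$ is at most an absolute constant times $|x'|^2+|G'|^2+|p|^2$. The claim follows because $\min\{h,1/H\}\le1$. ∎

A *multiplier* is a function $Z(z)=\sum_{j\in\mathbb Z}w_j(1-z^j)$ with summable weights $w_j\ge0$. For example, for $0<r<1$,

$$\frac{z-1}{z-r}=\sum_{j\ge1}(1-r)r^{j-1}(1-z^{-j}).\tag{8}$$

**Lemma 3.** *Let $1\le q\le1+h$, $\sigma_1>\sigma$ and $\tau\ge0$, and let $Z$ be a multiplier. Suppose that for all $|z|=1$, $z\ne1$, and all $X,Y\in\mathbb C$, with $U=\lambda_qX+\mu Y$,*

$$\operatorname{Re}\big[(Z+\tau)Y\overline X\big]-\tau|Y|^2/H\le|U|^2-\sigma_1^2|X|^2,\tag{9}$$

$$\operatorname{Re}\big[(q-z^{-1})Z\big]\ge0.\tag{10}$$

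*Then $\gamma$ is stable.*

**Proof.** Fix $K$ and replace $P^k$ by $J$ for $k\ge K$. This preserves (5) and the states $e^0,\dots,e^K$. By Lemma 2 with $\sigma=0$, the modified trajectory is square summable.

The function $\phi=F-\frac{q-1}2|\cdot|^2$ is convex with $H$-Lipschitz gradient. Put $g^k=\nabla\phi(x^k)$ and $v^k=qx^k+g^k=x^k+G^k$. Extend $x,g,G,u,v$ by zero to $k<0$. In this proof $\|\cdot\|$ and $(\cdot,\cdot)$ are the norm and inner product of $\ell^2(\mathbb Z)$, and $z$ also denotes the forward shift. Let $\eta=|e^0|$. Implied constants depend only on $h,H,q,\sigma,\sigma_1,\tau,Z$.

Eliminating $b$ from (4) shows that $(2z-1)u-2z(z-1)v-x$ vanishes except at $k=-2,-1$, where it is $O(\eta)$. Likewise, $zv_\parallel-x_\parallel$ vanishes except at $k=-1$, where it is $O(\eta)$. The operator $2z-1$ has a bounded inverse. Hence, with errors measured in $\ell^2$,

$$u=\lambda_qx+\mu g+O(\eta),\qquad g_\parallel=-(q-z^{-1})x_\parallel+O(\eta).\tag{11}$$

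For each $j$, convexity gives

$$((1-z^j)g,x)=\sum_k\langle g^k,x^k-x^{k-j}\rangle\ge\sum_k\big(\phi(x^k)-\phi(x^{k-j})\big)=0.$$

Together with cocoercivity of $\nabla\phi$, this yields

$$0\le((Z+\tau)g,x)-\tau\|g\|^2/H.$$

Split the right side into its $\perp$ and $\parallel$ parts, and apply Parseval's identity in each coordinate. By (9), (11) and (5), the $\perp$ part is at most $(\sigma\|x_\perp\|+O(\eta))^2-\sigma_1^2\|x_\perp\|^2$. By (10), (11) and $\operatorname{Re}(q-z^{-1})\ge0$, the $\parallel$ part is at most $O(\eta)\|x\|$. Thus

$$\|x_\perp\|^2=O(\eta\|x\|+\eta^2).\tag{12}$$

By (11) we also have $G_\parallel=-(1-z^{-1})x_\parallel+O(\eta)$, so

$$h\|x\|^2\le(G,x)\le H\|x\|\|x_\perp\|+O(\eta)\|x\|.$$

Therefore $\|x\|=O(\|x_\perp\|+\eta)$, and (12) gives $\|x\|=O(\eta)$. Since $b^k=u^k-v^{k+1}$, we get $\sum_{k=0}^K|e^k|^2\le B|e^0|^2$, where $B$ is independent of $K$ and of the instance.

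Let $K\to\infty$, and apply the same bound from every starting time. The tails $R_k=\sum_{j\ge k}|e^j|^2$ of the original trajectory satisfy $R_k\le B(R_k-R_{k+1})$. Hence $|e^k|^2\le B(1-1/B)^k|e^0|^2$. ∎

**Proof of Theorem 1.** Part (a) follows from Lemma 2, because $V$ is equivalent to $|e|^2$. For the other parts we verify (9) and (10).

*(b)* Take $q=1$, $Z=0$, $\sigma_1=\sigma_c-\frac43H>\sigma$ and $\tau=\frac83\sigma_1$. Condition (10) is trivial. By Lemma 1,

$$|U|\ge\sigma_c|X|-\tfrac43|Y|=\sigma_1|X|+\tfrac43(H|X|-|Y|).$$

The left side of (9) is therefore at most

$$\tau\frac{|Y|}H(H|X|-|Y|)\le\tau|X|(H|X|-|Y|)\le2\sigma_1|X|(|U|-\sigma_1|X|)\le|U|^2-\sigma_1^2|X|^2.$$

*(c)* Take $q=1+h$, $\tau=0$ and $Z=4h(z-1)/(qz-1)$, which is a multiplier by (8). Then $(q-z^{-1})Z=4h(1-z^{-1})$, so (10) holds.

Put $r=1-t$ and $D=|qz-1|^2=h^2+2qr$. Substituting $Y=-qX+\frac{(2z-1)U-X}{2z(z-1)}$ gives

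$$\operatorname{Re}[ZY\overline X]=-\frac{2h\big(h+(2qh+1)r+2qr^2\big)}D|X|^2+\operatorname{Re}\frac{2h(2z-1)U\overline X}{z(qz-1)}.$$

Since $|2z-1|^2=1+4r$, the last term is at most $|U|^2+h^2(1+4r)|X|^2/D$. Hence

$$\operatorname{Re}[ZY\overline X]\le|U|^2-\frac{h^2+2h(1+2h^2)r}{h^2+2(1+h)r}|X|^2.$$

So (9) holds with $\sigma_1^2=\min\{1,\ h(1+2h^2)/(1+h)\}$. The hypothesis says $\sigma^2\le8h/9$. Moreover $(1+2h^2)/(1+h)>8/9$, because $18h^2-8h+1>0$. Thus $\sigma_1>\sigma$.

*(d)* The hypothesis says $1+h>q_\sigma$. Choose $q$ with $q_\sigma<q<\min\{1+h,q_*\}$, so that $q>3/2$. Take $\sigma_1^2=S(q)>\sigma^2$, $\tau=0$ and

$$Z=2(1-z)+(4q-5)\frac{z-1}{z-\frac12}+\beta(1-z^{-1}),\qquad\beta=\frac{2(2-q)}{s_q}=8\sqrt{\frac{q(2-q)}{1+4q}}.$$

This is a multiplier by (8). Since $\beta$ decreases in $q$, we have $\beta\le8\sqrt{3/28}<8/3$.

On the unit circle,

$$2s\overline{\lambda_q}\,\mu=(1-z)\Big(2q-z-\frac{2q}z\Big),\qquad sZ=(1-z)\Big(2q-z-\frac{4q-4+\beta s}z\Big).$$

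Their difference is $\beta(s-s_q)(1-z)/z$. With $W=(1-z)Y/z$, identity (6) now gives

$$s\Big(|U|^2-S(q)|X|^2-\operatorname{Re}[ZY\overline X]\Big)=2q(s-s_q)^2|X|^2+\beta(s-s_q)\operatorname{Re}[W\overline X]+|W|^2.$$

This is nonnegative because $\beta^2\le8q$, which proves (9).

For (10), a term-by-term computation gives

$$\frac{\operatorname{Re}[(q-z^{-1})Z]}{1-t}=2(q+1)+(4q-5)\Big(2-\frac{3(2-q)}{2s}\Big)+\beta(q-1-2t).$$

The right side decreases in $t$. At $t=1$ it equals

$$2(q+1)+2(4q-5)(3q-5)-\beta(3-q).$$

For $q\ge3/2$ this is at least $5-1-\frac83\cdot\frac32=0$. ∎

## 4. DIVERGENCE ANALYSIS

**Theorem 2.** *There is an absolute constant $C_0$ such that $\gamma$ is unstable in each of the following cases:*

*(a) $\sigma>\sigma_c$ and $\gamma>\Gamma(\sigma)m$;*

*(b) $C_0m/\sigma^2\le\gamma\le\sigma^2M/C_0$.*

*Both cases use scalar quadratics and a periodic graph sequence. In (a) all agents have curvature $m$. In (b) only two graphs occur.*

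We construct the examples with weighted matrices. The next lemma, based on the classical net graphs of an affine plane, converts them into unweighted graphs.

**Lemma 4.** *Consider finitely many symmetric stochastic $n\times n$ matrices $P$ with rational entries and $\|P-J\|\le\sigma$. There are graphs satisfying Assumption 1, with a common degree and a common partition of the vertices into $n$ equal blocks, whose normalized adjacency matrices act on block-constant vectors as the given matrices.*

**Proof.** Let $D\ge2(n+1)/\sigma$ be a common multiple of the denominators, and let $p\ge D$ be prime. The vertices are the pairs $(i,a)$ with $1\le i\le n$ and $a\in\mathbb F_p^2$. Join $(i,a)$ to $(j,a')$ if $a\ne a'$ and the line through $a,a'$ has slope in $\{1,\dots,DP_{ij}\}$. This graph is simple and regular of degree $d=D(p-1)$. Its adjacency matrix is

$$\sum_{l=1}^DE_l\otimes(p\Pi_l-I),$$

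where $E_l$ is the indicator matrix of $\{DP_{ij}\ge l\}$ and $\Pi_l$ averages along the lines of slope $l$.

Since $\sum_lE_l=DP$, this matrix acts as $dP$ on block-constant vectors. On mean-zero functions on $\mathbb F_p^2$, the $\Pi_l$ are mutually orthogonal projections. Hence the norm on the orthogonal complement of the block-constant vectors is at most

$$p\max_l\|E_l\|+D\le p(n+1)\le\sigma d.\qquad∎$$

If the agents of each block share an objective, (4) preserves block-constant states. It therefore suffices to give examples for matrices as in Lemma 4. It also suffices to make $e^k$ grow exponentially, because (4) bounds $|b^k|$ by a constant times $|x^k|+|x^{k+1}|$.

**Proof of Theorem 2(a).** Take $F=\frac h2|\cdot|^2$ and $q=1+h<q_\sigma$. By Lemma 1, $|\lambda_q|<\sigma$ somewhere on the unit circle. We can thus choose $z=|z|\mathrm e^{\mathrm i\theta}$ with $|z|>1$ and $\theta\in2\pi\mathbb Q$ such that $\lambda_q(z)=r\mathrm e^{\mathrm i\psi}$ with $0\le r<\sigma$.

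Consider the real-linear recursion on $\mathbb C^2$ given by

$$qX_{k+1}=U_k-B_k,\qquad B_{k+1}=B_k+\tfrac12(X_k-U_k),\qquad U_k=r\mathrm e^{\mathrm i(\psi+2k\theta)}\overline{X_k}.\tag{13}$$

It has the solution $X_k=z^k$, $U_k=\lambda_q(z)z^k$, $B_k=(\lambda_q(z)-qz)z^k$. Its coefficients are periodic, so the map over one period has spectral radius greater than 1. By continuity this persists when, keeping $\theta$ fixed, we perturb $r$ to a rational number in $(0,\sigma)$ and $\psi$ to an element of $2\pi\mathbb Q$.

Choose $n\ge3$ with $n\theta,n\psi\in2\pi\mathbb Z$, and index the agents by $j\in\mathbb Z_n$. Let $R^k$ be the permutation matrix of the involution $j\mapsto n(\psi+2k\theta)/(2\pi)-j$, and set

$$P^k=(1-r)J+rR^k.$$

These matrices satisfy the hypotheses of Lemma 4. The map $X\mapsto(\operatorname{Re}[X\mathrm e^{-2\pi\mathrm ij/n}])_j$ embeds $\mathbb C$ in the mean-zero vectors. On its image, $P^k$ acts as $X\mapsto r\mathrm e^{\mathrm i(\psi+2k\theta)}\overline X$. So (4) contains (13), and it has an exponentially growing solution. ∎

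**Proof of Theorem 2(b).** One agent of large curvature anchors the others, which oscillate slowly about it. We change the coupling every quarter period, as in the classical parametric pumping of a swing.

Fix a rational $r\in[\sigma/4,\sigma/2]$. Take $n$ agents, with $n$ chosen below, and put $\omega=n^{-1/2}$. Let

$$F(x)=\frac n2x_1^2+\frac1{2n}\sum_{j\ge2}x_j^2,\qquad P^k=(1-\nu_k)I+\nu_kJ,\qquad\nu_k\in\{1,1-r\}.$$

This $F$ is allowed if $h\le1/n$ and $H\ge n$. Consider the states with $x_1=\xi$ and $b_1=-(n-1)\omega Y$, and with $x_j=X$ and $b_j=\omega Y$ for $j\ge2$. They form an invariant subspace, on which (4) reads

$$\begin{aligned}(1+\omega^2)X'&=X-\omega Y-\nu\omega^2(X-\xi),\\Y'&=Y+\tfrac12\nu\omega(X-\xi),\\(1+n)\xi'&=\xi+\nu(1-\omega^2)(X-\xi)+(n-1)\omega Y.\end{aligned}\tag{14}$$

Put $\Omega_\nu=\sqrt{\nu/2}$, which is at least $1/2$. We have

$$A_\nu=\begin{pmatrix}0&-1\\\nu/2&0\end{pmatrix},\qquad\exp\Big(\frac{\pi A_\nu}{2\Omega_\nu}\Big)=\begin{pmatrix}0&-1/\Omega_\nu\\\Omega_\nu&0\end{pmatrix}.$$

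In one period, use $\nu=1$ and then $\nu=1-r$, each for $\lfloor\pi/(2\Omega_\nu\omega)\rfloor$ iterations.

All implied constants below are absolute. In the coordinates $(X,Y,\xi)$, each step of (14) is $\operatorname{diag}(1,1,0)+O(\omega)$, and a period has $O(1/\omega)$ steps. A unit initial state therefore stays $O(1)$ during the period, and $\xi=O(\omega)$ after the first step. It follows that each step maps $(X,Y)$ to $\exp(\omega A_\nu)(X,Y)$, with error $O(\omega)$ at the first step and $O(\omega^2)$ at the others. The map over one period is thus

$$\operatorname{diag}\big(-(1-r)^{-1/2},\ -(1-r)^{1/2},\ 0\big)+O(\omega).$$

The first diagonal entry has modulus at least $1+r/2$. Hence there is an absolute $C_1\ge1$ such that, for $\omega\le r/C_1$, the first Gershgorin disc misses both the other two discs and the closed unit disc. It then contains an eigenvalue of modulus greater than 1.

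Take $n=\lceil(4C_1/\sigma)^2\rceil$. For $C_0$ large enough, the hypothesis on $\gamma$ gives $h\le1/n$ and $H\ge n$. ∎

**Corollary 1.** *For any $M\ge m$, the value $\gamma$ is stable for every $\sigma<1$ if and only if $\gamma\le(1+\sqrt{17})m/8$.*

**Proof.** Stability for one $\sigma$ implies stability for all smaller ones. Apply Theorems 1(d) and 2(a), using that $\Gamma(\sigma)$ decreases strictly to $(1+\sqrt{17})/8$. ∎

**Remark 2.** Theorem 1(d) cannot extend to all $\sigma>\sigma_c$. Indeed, $\Gamma(\sigma)\to\infty$ as $\sigma\downarrow\sigma_c$, whereas for large $\kappa$ the value $C_0m/\sigma^2$ is already unstable. We do not claim that $0.89$ is the smallest valid constant, and we leave the exact boundary for smaller $\sigma$ open.

## 5. TUNING OF CONVERGENCE RATE

For stable $\gamma$, let $T(\gamma)=1/(1-\rho(\gamma))$, and let $T_*$ be its infimum over all stable $\gamma$. We use $T$ to measure the asymptotic number of iterations per digit.

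**Theorem 3.** *There is an absolute constant $C$ such that, for all $0<\sigma<1$ and $\kappa\ge1$,*

$$\frac1C\cdot\frac{\sqrt\kappa+\sigma^2\kappa}{1-\sigma}\le T_*\le C\cdot\frac{\sqrt\kappa+\sigma^2\kappa}{1-\sigma}.$$

*The upper bound holds with $\gamma=\max\{\frac12\sqrt{mM},8\sigma^2M\}$ if $\sigma\le1/8$, and with $\gamma=m/4$ otherwise.*

**Proof.** *Upper bound for $\sigma\le1/8$.* The stated $\gamma$ gives $H=\min\{\sqrt\kappa,1/(16\sigma^2)\}$ and $1/h=\max\{\sqrt\kappa,16\sigma^2\kappa\}\ge H$. Lemma 2 gives $T=O(1/h)$.

*Upper bound for $\sigma>1/8$.* Now $h=2$ and $H=2\kappa$, and it suffices to show $T=O(\kappa/(1-\sigma))$. The function $\phi=F-\frac12|\cdot|^2$ is 1-strongly convex, so its conjugate $\phi^*$ has a 1-Lipschitz gradient. Put

$$y=-(x+b),\qquad\Psi=|x|^2+2\phi^*(y).$$

Then $\Psi$ is equivalent to $|e|^2$, with constants depending only on $\kappa$. Let $g'=\nabla\phi(x')$ and $\Delta=y'-y$. Recursion (4) gives

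$$y'=\tfrac12(y+g'),\qquad x'+\Delta=\tfrac12(x+u).\tag{15}$$

Since $x'=\nabla\phi^*(g')$, two applications of convexity give

$$2\langle x',\Delta\rangle=\langle x',g'-y\rangle\ge\phi^*(g')-\phi^*(y)\ge2\phi^*(y')-2\phi^*(y).$$

By (5), $|\frac12(x+u)|^2\le|x|^2-\frac{1-\sigma}2|x_\perp|^2$. Squaring the second equation in (15) therefore yields

$$\Psi'\le\Psi-\tfrac{1-\sigma}2|x_\perp|^2-|\Delta|^2.\tag{16}$$

Next we bound $\Psi'$. Let $A=\langle G',x'\rangle$. By (4) and (15), $G'_\parallel=x_\parallel-x'_\parallel=\Delta_\parallel$. So (3) gives

$$A\le|G'||x'_\perp|+|\Delta||x'|\le\sqrt{2\kappa A}\,|x'_\perp|+\sqrt{A/2}\,|\Delta|,$$

and hence $A\le4\kappa|x'_\perp|^2+|\Delta|^2$. We also have $y'=g'-\Delta$ and $\phi^*(g')=\langle g',x'\rangle-\phi(x')\le A-|x'|^2$. By smoothness of $\phi^*$,

$$\Psi'\le|x'|^2+2\phi^*(g')-2\langle x',\Delta\rangle+|\Delta|^2\le2A+2|\Delta|^2\le8\kappa|x'_\perp|^2+4|\Delta|^2.$$

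Apply (16) at two consecutive iterations, and use this bound together with $\Psi^{k+2}\le\Psi^{k+1}$. The result is

$$\Big(1+\frac{1-\sigma}{16\kappa}\Big)\Psi^{k+2}\le\Psi^k,$$

which proves the claim.

*Lower bound.* Let $\gamma$ be stable. With $F=\frac h2|\cdot|^2$, $x^0_\perp=0$ and $b^0=0$, the error is multiplied by $1/(1+h)$ at each step. So $T\ge1/h$.

Next take $F=\frac H2|\cdot|^2$ and the fixed $2\times2$ matrix $P=(1-r)J+rI$, with $r\in(0,\sigma)$ rational. Lemma 4 realizes it by a graph. On mean-zero states, $1-\delta$ is an eigenvalue of (4) when

$$Q(\delta):=\tfrac{1-r}2+r\delta-(1+H)\delta(1-\delta)=0.$$

Suppose $H^2\ge16(1-r)$. Then $\delta_0=2(1-r)/H$ is at most $\min\{\frac12,\frac H4\}$, and

$$Q(\delta_0)\le\tfrac{1-r}2+\delta_0^2-H\delta_0(1-\delta_0)\le\tfrac{1-r}2-\tfrac14H\delta_0=0<Q(0).$$

So $Q$ has a root in $(0,\delta_0]$. Letting $r\uparrow\sigma$ gives

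$$T\ge\frac H{2(1-\sigma)}\qquad\text{whenever }H^2>16(1-\sigma).\tag{17}$$

Since $T\ge1$, it follows that $T\ge H/4$ in all cases.

Suppose $\sigma\le0.99$, so that $1/(1-\sigma)\le100$. We have $T\ge\max\{1/h,H/4\}\ge\sqrt\kappa/2$. By Theorem 2(b), either $\gamma<C_0m/\sigma^2$ or $\gamma>\sigma^2M/C_0$. In the first case $H>\sigma^2\kappa/(2C_0)$, and in the second $1/h>2\sigma^2\kappa/C_0$. Either way $T\ge\sigma^2\kappa/(8C_0)$, and the lower bound follows.

Suppose $\sigma>0.99$. Theorem 2(a) forces $h\ge q_\sigma-1>1/2$. Then $H>\kappa/2$, and $H^2>1/4>16(1-\sigma)$. By (17), $T\ge\kappa/(4(1-\sigma))$. ∎

**Remark 3.** Penalties chosen for a fixed network can be unsafe under rewiring. On a logarithmic scale, the window of Theorem 2(b) is centered at $\sqrt{mM}$, the scale that balances the fixed-network bounds $T\ge1/h$ and $T\ge H/4$. The window contains that value as soon as $\sigma^4\kappa\ge C_0^2$. Likewise, on a regular graph the penalty recommended in [1, eq. (20)] has $\gamma>M/2$, because both singular values in its denominator are at most $2\sqrt d$. This lies in the unstable range of Theorem 2(a) whenever $\sigma>\sigma_c$ and $\kappa\ge2\Gamma(\sigma)$.

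## 6. REFERENCES

[1] W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, "Linearly convergent decentralized consensus optimization with the alternating direction method of multipliers," ICASSP, 2013. Extended version in IEEE Transactions on Signal Processing, vol. 62, no. 7, 2014

[2] F. Iutzeler, P. Bianchi, P. Ciblat, and W. Hachem, "Explicit convergence rate of a distributed alternating direction method of multipliers," arXiv:1312.1085

[3] A. Makhdoumi and A. Ozdaglar, "Convergence rate of distributed ADMM over networks," arXiv:1601.00194

[4] G. França and J. Bento, "How is distributed ADMM affected by network topology?" arXiv:1710.00889

[5] E. Wei and A. Ozdaglar, "On the O(1/k) convergence of asynchronous distributed alternating direction method of multipliers," IEEE GlobalSIP, 2013

[6] N. S. Aybat and E. Yazdandoost Hamedani, "A distributed ADMM-like method for resource sharing over time-varying networks," arXiv:1611.07393

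[7] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," arXiv:1607.03218

[8] M. Maros and J. Jaldén, "PANDA: A dual linearly converging method for distributed optimization over time-varying undirected graphs," IEEE CDC, pp. 6520–6525, 2018

[9] D. Kovalev, E. Shulgin, P. Richtárik, A. Rogozin, and A. Gasnikov, "ADOM: Accelerated decentralized optimization method for time-varying networks," arXiv:2102.09234

[10] D. Kovalev, E. Gasanov, A. Gasnikov, and P. Richtárik, "Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks," NeurIPS, 2021

[11] A. Sundararajan, B. Van Scoy, and L. Lessard, "Analysis and design of first-order distributed optimization algorithms over time-varying graphs," arXiv:1907.05448

[12] D. Dvinskikh, A. Novitskii, D. Yarmoshik, A. Rogozin, V. Matyukhin, and A. Gasnikov, "Accelerated consensus and decentralized optimization over slowly varying networks," arXiv:2609.33824

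[13] G. Zames and P. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," SIAM Journal on Control, vol. 6, pp. 89–108, 1968

[14] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," IEEE Transactions on Automatic Control, vol. 42, pp. 819–830, 1997

[15] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," SIAM Journal on Optimization, vol. 26, pp. 57–95, 2016

[16] C. H. J. Pang, "Distributed deterministic asynchronous algorithms in time-varying graphs through Dykstra splitting," SIAM Journal on Optimization, vol. 29, 2019
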